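\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cs}{\mathrm{cs}}

\title{On the Partition Bound and the Symmetric Capacity of Type-I and Type-II Networks: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition bound limits the symmetric rate of network coding in undirected unicast networks with unit edge capacities. Qureshi and Thakor gave an inductive argument that routing attains this bound in all Type-I and Type-II complete multipartite networks, and concluded that coding cannot improve their symmetric rate. We show that the bound is not always attained, but that the conclusion holds for all these networks. One balancing step replaces the induction, gives the symmetric capacity, and decides exactly when the bound is attained. We also give short proofs of their other two results at full strength. NP-completeness of the decision version of the bound follows from a one-instance reduction. The existence of a Type-I network that attains the bound and lies outside the class of Yin, Li, Liu and Wang is proved without enumerating cuts.
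\end{abstract}

\section{Introduction}
The undirected unicast conjecture \cite{LiLi04,HKL04} asserted that every rate achievable by network coding in an undirected unicast network is achievable by routing. It was recently disproved by Zhang, Li and Li \cite{ZLL26} and independently by Braverman and He; see \cite{LLL26} for an account. It remains of interest to know for which networks routing is optimal.

One tool for this question is the partition bound of Thakor and Qureshi \cite{TQ19}, which extends a bound of Al-Bashabsheh and Yongacoglu \cite{AY08} for bipartite networks. Type-I and Type-II networks were introduced in \cite{AY08} for two partition sets and in \cite{TQ19} for any number, with only sketches of achievability. Qureshi and Thakor \cite{QT20} then constructed flows by induction on the number of partition sets, using a recurrence for the number of edges and a calculation of residual capacities. They also studied the complexity of the bound and its relation to the criterion of Yin \emph{et al.} \cite{YLLW18}. Theirs are the simplest detailed arguments for these results known to us.\footnote{Theorem numbers and comparisons refer to the arXiv text of \cite{QT20}. We have not been able to consult the later journal article \cite{QT22}.} More recently, Liu, Li and Li \cite{LLL26} strengthened the bound by counting two hops for every session whose ends are not adjacent.

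This paper revisits all three results of \cite{QT20}, chiefly the routing theorem. Section \ref{sec:background} fixes the model and proves the one upper bound that we need. Section \ref{sec:main} contains the following.
\begin{itemize}
\item We prove that the decision version of the partition bound is NP-complete \cite[Theorem 3]{QT20}. The reduction builds one network, whose optimum equals the independence number of the input graph.
\item We prove that routing achieves the symmetric coding capacity of every Type-I and Type-II network, which is the conclusion of \cite[Theorems 4 and 5]{QT20}. Those theorems also assert that routing always attains the partition bound. \emph{That assertion is false}: it fails for partition sets of sizes $2,2,6$. We prove it in every case in which it is true.
\item We determine which Type-I networks with at least three partition sets have the two properties in the criterion of \cite{YLLW18}. This gives \cite[Theorem 6]{QT20} without its table of $63$ cuts.
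\end{itemize}
The proofs use only basic properties of entropy and the NP-completeness of \textsc{Independent Set} \cite{Karp72}. Section \ref{sec:conclusion} concludes the paper.

\section{Background}\label{sec:background}
A network $G=(V,E,I,s,t)$ consists of a finite undirected graph $(V,E)$ with unit edge capacities and a finite set $I$ of sessions. The \emph{ends} of session $i$ are its source $s(i)$ and its sink $t(i)\neq s(i)$.

A code of block length $N$ and symmetric rate $r$ carries independent finite-valued messages $X_i$ with $H(X_i)\geq Nr$. It sends finitely many symbols along edges in a fixed order. Each symbol is a function of the messages originating at its sender and the symbols that the sender has already received. The symbols on an edge take at most $N$ bits in total, counting both directions. Each sink recovers its demanded messages from its own messages and the symbols it receives. The \emph{symmetric capacity} is the supremum of such $r$. Routing means fractional multicommodity flow, whose rates are limits of rates of codes.

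\subsection{The partition bound}
A partition of $V$ into independent sets \emph{captures} a session if one of its sets contains both ends. Let $\opt(I)$ be a largest set of sessions captured by a single such partition. The partition bound \cite{TQ19} is
\begin{align}
r\leq \frac{|E|}{|I|+|\opt(I)|}.\label{eq:pb}
\end{align}

For $U\subseteq V$, let $E_U$ and $I_U$ be the sets of edges and of sessions with at least one end in $U$. Let $\hat I_U$ be the set of sessions whose ends are non-adjacent and both in $U$.

\begin{lemma}\label{lem:bound}
For every code of symmetric rate $r$ and every $U\subseteq V$,
\begin{align}
r\,(|I_U|+|\hat I_U|)\leq |E_U|.
\end{align}
\end{lemma}

The case $U=V$, which implies \eqref{eq:pb}, is due to Liu, Li and Li \cite[Section V-C]{LLL26}. The general case adds only the familiar step of merging nodes \cite{YLLW18,LLL26}. For completeness we give a direct proof, based on the rectangle property of communication protocols \cite{KN97}.

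\begin{IEEEproof}
Merge $V\setminus U$, if it is nonempty, into one node, which simulates its internal transmissions. Let $Z=(Z_1,\ldots,Z_m)$ be the remaining symbols in order; they take at most $N|E_U|$ bits. Let $W_v$ be the tuple of all messages originating at node $v$.

The $W_v$ are independent, and they remain so given any prefix of $Z$. Indeed, a prefix takes a given value exactly when each node $v$, on receiving the symbols listed for it, would send the symbols attributed to it. For each $v$ this is a condition on $W_v$ alone.

If $i\in I_U$, its ends are still distinct nodes, so $H(X_i|Z)=H(X_i|Z,W_{t(i)})=0$. Hence $H(Z)\geq Nr|I_U|$.

Let $R_v$ be the tuple of symbols received by $v$, and put $Y_v=(X_i: i\in\hat I_U,\ t(i)=v)$. Since $Y_v$ is independent of $W_v$ and is determined by $(R_v,W_v)$,
\begin{align*}
H(R_v|W_v)&=H(Y_v)+H(R_v|W_v,Y_v)\\
&\geq H(Y_v)+\sum_{\tau\to v}H(Z_\tau|Z_{<\tau},W_v,Y_v)\\
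&= H(Y_v)+\sum_{\tau\to v}H(Z_\tau|Z_{<\tau}),
\end{align*}
where $\tau\to v$ means that $v$ receives $Z_\tau$. For the last equality, note that the sender $u$ of $Z_\tau$ is a neighbor of $v$, so no message in $(W_v,Y_v)$ originates at $u$. Given $Z_{<\tau}$, the symbol $Z_\tau$ is a function of $W_u$ and is therefore independent of $(W_v,Y_v)$.

Summing over $v$ gives $N|E_U|\geq Nr|\hat I_U|+H(Z)$, and the lemma follows.
\end{IEEEproof}

\subsection{A criterion for the optimality of routing}
For $\emptyset\neq\alpha\subsetneq V$, the cut-set $\cs(\alpha,\alpha^c)$ consists of the edges between $\alpha$ and its complement.

\begin{definition}[\cite{YLLW18}]
An edge set $F$ is \emph{orthogonal} to a session if no shortest path between its ends has more than one edge in $F$. It is \emph{compatible} with the session if each such shortest path has as few edges in $F$ as any path between the ends.
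\end{definition}

We state two properties of a network in the form used in \cite{QT20}.
\begin{itemize}
\item[(\textbf{P}1)] No cut-set is orthogonal to all sessions.
\item[(\textbf{P}2)] If the union $F$ of two disjoint cut-sets is compatible with all sessions, then at least two sessions have a shortest path with more than two edges in $F$.
\end{itemize}
Let $\G$ be any family of networks that is closed under edge contraction and has no member with both properties. By \cite[Theorem 3]{YLLW18}, coding has no advantage over routing in $\G$. This result motivates Section \ref{sec:class} but is not used in our proofs.

\section{Main Results}\label{sec:main}
\subsection{On the hardness of $\opt(I)$}
The problem \textsc{Optimal-Pairs Decision} asks, for a given network and integer $k$, whether $|\opt(I)|\geq k$.

\begin{theorem}\label{thm:np}
\textsc{Optimal-Pairs Decision} is an NP-complete problem, even for connected networks with one source node.
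\end{theorem}
\begin{IEEEproof}
A partition into independent sets that captures at least $k$ sessions is a certificate, so the problem is in NP.

Given a graph $\Gamma$, add a new node $x$ and a session from $x$ to every node of $\Gamma$. To make the network connected, add one more node, adjacent to all the others. A partition captures exactly the sessions whose sinks lie in the set containing $x$, and these sinks are independent in $\Gamma$. Conversely, if $A$ is independent in $\Gamma$, the partition into $A\cup\{x\}$ and singletons captures $|A|$ sessions. Thus $|\opt(I)|\geq k$ if and only if $\Gamma$ has an independent set of size $k$.
\end{IEEEproof}

The use of a common source comes from \cite{QT20}. There the source is a node of $\Gamma$, which requires one network for each node of a closed neighborhood and an exchange argument. Taking a new node as the source removes both steps.

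\subsection{Optimal routing in Type-I and Type-II networks}
\begin{definition}[\cite{AY08,TQ19}]
Take a complete $n$-partite graph, $n\geq2$, whose partition sets $P_1,\ldots,P_n$ have sizes $p_j\geq2$. A \emph{Type-I} network on this graph has exactly one session for each unordered pair of nodes in a common $P_j$. A \emph{Type-II} network has these sessions and one more between the ends of each edge.
\end{definition}

For nonempty $S\subseteq[n]=\{1,\ldots,n\}$, let $e(S)$ be the number of edges with at least one end in $\bigcup_{j\in S}P_j$, and put
\begin{align}
w(S)=\sum_{j\in S}p_j(p_j-1),\qquad \rho=\min_{S\neq\emptyset}\frac{e(S)}{w(S)}.
\end{align}

\begin{theorem}\label{thm:I}
Every Type-I network has symmetric capacity $\rho$, and routing along two-hop paths achieves it.
\end{theorem}
\begin{IEEEproof}
For $U=\bigcup_{j\in S}P_j$ we have $|I_U|=|\hat I_U|=w(S)/2$. By Lemma \ref{lem:bound}, the symmetric capacity is at most $\rho$.

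For $j\neq l$, divide each edge between $P_j$ and $P_l$ into a share $\theta_{jl}\geq0$ for $P_j$ and a share $\theta_{lj}=1-\theta_{jl}\geq0$ for $P_l$. Let each session in $P_j$ send $\theta_{jl}/(p_j-1)$ along the two-hop path through each node of $P_l$. A node of $P_j$ is an end of $p_j-1$ sessions, so an edge between $P_j$ and $P_l$ carries $\theta_{jl}+\theta_{lj}=1$. The sessions in $P_j$ obtain a common rate $r_j$, given by
\begin{align}
p_j(p_j-1)\,r_j=\sum_{l\neq j}p_jp_l\,\theta_{jl}.\label{eq:rate}
\end{align}

By compactness, there are shares that maximize $r=\min_j r_j$. Among them, choose shares for which $S=\{j:r_j=r\}$ has the fewest elements. Then $\theta_{jl}=1$ whenever $j\in S$ and $l\notin S$. Otherwise, moving a small amount from $\theta_{lj}$ to $\theta_{jl}$ would raise $r_j$, keep $r_l>r$, and change no other rate, thus increasing $r$ or shrinking $S$.

Now sum \eqref{eq:rate} over $j\in S$. Every edge counted by $e(S)$ contributes exactly $1$ to the right side, so $r\,w(S)=e(S)$. Hence $r\geq\rho$.
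\end{IEEEproof}

Spreading a session evenly over two-hop paths is as in \cite{QT20}. The balancing step is the standard one for degree-constrained orientations and load balancing; cf.\ \cite{Hakimi65,Hajek90}. It spares us from computing any flow value. The passage to Type-II networks uses the superposition of \cite{TQ19,QT20}.

\begin{theorem}\label{thm:II}
Every Type-II network has symmetric capacity $\rho/(1+\rho)$, and routing achieves it.
\end{theorem}
\begin{IEEEproof}
For $U=\bigcup_{j\in S}P_j$ we now have $|I_U|=e(S)+w(S)/2$ and $|\hat I_U|=w(S)/2$. Taking $S$ with $e(S)=\rho\,w(S)$ in Lemma \ref{lem:bound} gives $r\leq\rho/(1+\rho)$. To achieve this rate, give $\rho/(1+\rho)$ of each edge to the session between its ends, and run the scheme of Theorem \ref{thm:I} on the remaining capacity $1/(1+\rho)$.
\end{IEEEproof}

\begin{corollary}\label{cor:tight}
In a Type-I or Type-II network, the partition bound equals the symmetric capacity, and is then attained by routing, if and only if
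\begin{align}
\frac{e(S)}{w(S)}\geq\frac{|E|}{w([n])}\quad\text{for all nonempty }S\subseteq[n].\label{eq:tight}
\end{align}
This condition holds if $n=2$, if all $p_j$ are equal, or if the sizes are $2,2,3$. It fails if the sizes are $2,2,6$.
\end{corollary}
\begin{IEEEproof}
The partition $P_1,\ldots,P_n$ captures every session with non-adjacent ends, so $|\opt(I)|=w([n])/2$. With $B=|E|/w([n])$, the bound \eqref{eq:pb} is therefore $B$ for Type-I and $B/(1+B)$ for Type-II. In both cases it equals the capacity exactly when $\rho=B$, which is \eqref{eq:tight}.

A set with $|S|\geq n-1$ has $e(S)=|E|$ and so satisfies the inequality in \eqref{eq:tight}. This settles $n=2$ and leaves only singletons when $n=3$. For sizes $2,2,3$, the singletons have ratios $5,5,2$, while $B=8/5$. For sizes $2,2,6$, they have ratios $8,8,4/5$, while $B=14/17>4/5$. Finally, if all $p_j$ are equal, counting degrees gives $e(S)\geq|S||E|/n$, while $w(S)=|S|\,w([n])/n$.
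\end{IEEEproof}

The counterexample to the attainability claim in \cite[Theorem 4]{QT20} can also be checked directly. For sizes $2,2,6$, the partition bound is $28/34$. Every path of each of the $15$ sessions in $P_3$ uses at least two of the $24$ edges meeting $P_3$, so routing cannot exceed $24/30$. The induction in \cite{QT20} does not check that its flows are nonnegative. When it adds $P_3$ in this example, the amount it calls $\Delta$ is $28-34=-6$.

\subsection{Type-I networks outside $\G$}\label{sec:class}
In a Type-I network, the shortest paths of a session in $P_j$ are the two-hop paths through the nodes outside $P_j$. This is enough to decide both properties.

\begin{theorem}\label{thm:class}
Every Type-I network with $n\geq3$ satisfies (\textbf{P}2). It satisfies (\textbf{P}1) if and only if some $p_j\geq3$.
\end{theorem}
\begin{IEEEproof}
\textit{Property (\textbf{P}1).} If all $p_j=2$, a cut that splits every $P_j$ is orthogonal to all sessions, as observed in \cite[Proposition 1]{QT20}. Now let $p_j\geq3$, and suppose that $\cs(\alpha,\alpha^c)$ is orthogonal to all sessions. Two nodes of $P_j$ lie on the same side, say in $\alpha$. Orthogonality to their session forces $V\setminus P_j\subseteq\alpha$. A session in another partition set then has both ends in $\alpha$, which forces $P_j\subseteq\alpha$. Thus $\alpha=V$, a contradiction.

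\textit{Property (\textbf{P}2).} Let $F$ be the union of disjoint cut-sets $\cs(\alpha,\alpha^c)$ and $\cs(\beta,\beta^c)$. We find a session with which $F$ is not compatible. Label each node with two bits, recording membership in $\alpha$ and in $\beta$. Then $F$ consists of the edges whose ends have different labels. By disjointness, the labels of adjacent nodes differ in at most one bit.

Take an edge of $\cs(\alpha,\alpha^c)$. Its ends have the same second bit; let $b$ be a node with the opposite second bit. Then $b$ differs in both bits from one end $a$ of this edge. Complementing $\alpha$ or $\beta$ if necessary, assume that $a$ and $b$ are labeled $00$ and $11$. They are not adjacent, so they lie in a common $P_j$. Each node outside $P_j$ is adjacent to both, and so is labeled $01$ or $10$. These two labels differ in both bits, so no edge with both ends outside $P_j$ belongs to $F$.

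Consider a session in a second partition set. Its shortest path through $a$ has two edges in $F$, whereas a two-hop path through a third partition set has none. Hence $F$ is not compatible with this session, and (\textbf{P}2) holds vacuously.
\end{IEEEproof}

By Theorem \ref{thm:class} and Corollary \ref{cor:tight}, the Type-I network with sizes $2,2,3$ satisfies both properties, hence lies outside $\G$, and attains the partition bound by routing. This is the example of \cite[Theorem 6]{QT20}. The same conclusions hold for every Type-I network with $n\geq3$ and $p_1=\cdots=p_n\geq3$.

\section{Conclusion}\label{sec:conclusion}
Routing achieves the symmetric capacity of all Type-I and Type-II networks. Once the edge shares are balanced, the partition sets with the lowest rate use up every edge that meets them, and coding cannot do better on those edges. The resulting capacity equals the partition bound precisely under condition \eqref{eq:tight}. The NP-completeness theorem of \cite{QT20} and its example outside $\G$ hold as stated and have short direct proofs. We have considered only the symmetric rate and unit capacities; the full rate regions of these networks are a natural next question.

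\begin{thebibliography}{13}

\bibitem{LiLi04}
Z.~Li and B.~Li, ``Network coding: The case of multiple unicast sessions,'' in \emph{Proc. 42nd Allerton Conf. Commun., Control, Comput.}, 2004.

\bibitem{HKL04}
N.~J.~A. Harvey, R.~D. Kleinberg, and A.~R. Lehman, ``Comparing network coding with multicommodity flow for the $k$-pairs communication problem,'' Tech. Rep. MIT-LCS-TR-964, 2004.

\bibitem{ZLL26}
X.~Zhang, B.~Li, and Z.~Li, ``Network coding can beat routing in undirected multiple-unicast networks,'' arXiv:2610.09367, 2026.

\bibitem{LLL26}
S.~Liu, Z.~Li, and B.~Li, ``A transcript inequality and a contraction bound for undirected multiple-unicast networks,'' arXiv:2612.30597, 2026.

\bibitem{TQ19}
S.~Thakor and M.~I. Qureshi, ``Undirected unicast network capacity: A partition bound,'' in \emph{IEEE Int. Symp. Inform. Theory}, pp.~196--200, 2019; arXiv:2005.10530.

\bibitem{AY08}
A.~Al-Bashabsheh and A.~Yongacoglu, ``On the $k$-pairs problem,'' in \emph{IEEE Int. Symp. Inform. Theory}, pp.~1828--1832, 2008; arXiv:0805.0050.

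\bibitem{QT20}
M.~I. Qureshi and S.~Thakor, ``On the partition bound for undirected unicast network information capacity,'' arXiv:2005.10536, 2020.

\bibitem{YLLW18}
X.~Yin, Z.~Li, Y.~Liu, and X.~Wang, ``A reduction approach to the multiple-unicast conjecture in network coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, pp.~4530--4539, 2018.

\bibitem{QT22}
M.~I. Qureshi and S.~Thakor, ``A bound on undirected multiple-unicast network information flow,'' \emph{IEEE Trans. Inform. Theory}, vol.~68, 2022.

\bibitem{Karp72}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, pp.~85--103, Plenum, 1972.

\bibitem{KN97}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{Hakimi65}
S.~L. Hakimi, ``On the degrees of the vertices of a directed graph,'' \emph{J. Franklin Inst.}, vol.~279, pp.~290--308, 1965.

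\bibitem{Hajek90}
B.~Hajek, ``Performance of global load balancing by local adjustment,'' \emph{IEEE Trans. Inform. Theory}, vol.~36, pp.~1398--1414, 1990.

\end{thebibliography}
\end{document}
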